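\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathbb{P}_G}
\newcommand{\SG}{\mathbb{S}_G}
\newcommand{\Mp}{\mathbb{M}_p}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}
\title{Gibbs sampling for generalized $G$-Wishart distributions beyond Generalized Bartlett graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized $G$-Wishart distributions are conjugate priors for Gaussian graphical models with one shape parameter for each of the $p$ variables. Khare, Rajaratnam and Saha gave a convergent Gibbs sampler for them, with standard conditionals, when the graph is Generalized Bartlett. We remove the restriction on the graph and supply a rate of convergence. We first show that every generalized $G$-Wishart distribution is an explicit mixture of ordinary $G$-Wishart distributions. This gives a Gibbs sampler that uses only normal and gamma draws, for every graph and every ordering. We then construct a second Gibbs sampler, which also uses von Mises--Fisher draws, and prove that its relaxation time is $O(1+p^2/\delta_*)$, where $\delta_*$ is the smallest shape parameter. The constant is absolute. For a posterior based on $n$ observations the relaxation time is therefore $O(1+p^2/n)$, whatever the graph, the prior and the data. Finally, we show that column-wise and clique-wise samplers have no rate that is uniform in the scale matrix, even on the four-cycle.
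\end{abstract}

\section{Introduction}

Bayesian analysis of a Gaussian graphical model rests on the ability to simulate a sparse precision matrix from its posterior. For decomposable graphs the usual conjugate posteriors can be simulated directly. For other graphs one generally runs a Markov chain, and one needs both tractable updates and some knowledge of how long to run them.

To fix ideas, let $G$ be a graph on $\{1,\ldots,p\}$, and let $\PG$ be the cone of positive definite matrices with zeros at the non-edges of $G$. Write $\Omega=LDL^T$, with $L$ unit lower triangular and $D=\operatorname{diag}(D_1,\ldots,D_p)$. The generalized $G$-Wishart distribution of \citet{krs} has density
\begin{equation}\label{target}
\pi(\Omega)\propto\Big(\prod_{k=1}^pD_k^{\delta_k/2}\Big)\exp\{-\tr(U\Omega)/2\},\qquad\Omega\in\PG,
\end{equation}
where $U$ is positive definite and every $\delta_k>0$. Equal shape parameters give the $G$-Wishart distribution \citep{roverato}. Observing $n$ centred normal vectors with precision $\Omega$ and sample covariance $S$ changes $U$ to $U+nS$ and $\delta_k$ to $\delta_k+n$.

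Theorem 3 of \citet{krs} states that, for a Generalized Bartlett graph with a suitable ordering, the full conditionals of certain Cholesky parameters are normal, gamma or generalized inverse Gaussian. Those authors show that the resulting chain is positive Harris recurrent, and give no rate. Their Theorem 4 shows that the algebraic properties behind these conditionals hold only for such ordered graphs. This excludes, for instance, $K_{3,3}$ and the $4\times4$ grid.

More is available when the shape parameters are equal. On any graph one can then update a clique at a time \citep{piccioni,wangli} or a column at a time \citep[see also][]{wang}, as in \citet{bhadra}. The direct sampler of \citet{lenkoski} has been widely used, but the tests of \citet{tk} reject its exactness. The clique and column conditionals lose their standard form when the shape parameters differ. One can also treat \eqref{target} as a general log-concave density and use a Metropolis-adjusted Dikin walk \citep{kv}; see \citet{ck} for recent bounds for exponential targets. We return to this approach in Section \ref{sec:dikin}.

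We prove two main results, both for every graph, every ordering and all values of the parameters. Theorem \ref{thm:one} gives a positive Harris recurrent Gibbs sampler for \eqref{target} with normal and gamma draws only. It avoids the obstruction found by \citet{krs} by moving the differences between the shape parameters into a random scale matrix. Theorem \ref{thm:two} gives a second Gibbs sampler, with normal, gamma and von Mises--Fisher draws, whose relaxation time is at most
\[
60\Big(1+\frac{64\,p(p+1)}{\delta_*}\Big),\qquad\delta_*=\min_k\delta_k .
\]
The bound involves neither $G$, nor $U$, nor the larger shape parameters, and its order is sharp for this sampler when $\delta_*\ge1$. Neither sampler has a Metropolis correction. Our results are theoretical: the constants have not been optimized, and we report no simulations.

Section \ref{sec:prelim} collects notation and a variance inequality. Sections \ref{sec:one} and \ref{sec:two} present the two samplers, and Section \ref{sec:compare} compares the second with earlier methods. Four technical lemmas are proved in the supplement.

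\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theoretic notation}

Throughout, $p\ge2$ and the vertices are labelled by the ordering used in \eqref{target}. For $k=1,\ldots,p$ in turn, join every pair of current neighbours of $k$ whose labels exceed $k$. Let $F_k$ be the set of neighbours of $k$ with larger labels in the resulting graph, and let $c_k=|F_k|$. This procedure records the possible fill-in of Gaussian elimination, so that for $\Omega\in\PG$,
\begin{equation}\label{support}
L_{jk}=0\quad\text{unless }j\in F_k\cup\{k\}.
\end{equation}
The ordering is Generalized Bartlett if no three added edges form a triangle. We never assume this.

\subsection{Matrix theoretic notation}

Let $\Mp$ be the space of symmetric $p\times p$ matrices, of dimension $d=p(p+1)/2$. Let $\SG$ be the subspace with zeros at the non-edges. Its dimension $N$ is $p$ plus the number of edges. Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal, and let $\Phi_\Omega\in\mathcal T$ be the Cholesky factor of $\Omega=\Phi_\Omega\Phi_\Omega^T$. For $s\in\mathbb R^p$ put
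\[
\Delta_s(\Omega)=\prod_kD_k^{s_k/2}=\prod_k(\Phi_\Omega)_{kk}^{s_k},\qquad\psi_s=-\log\Delta_s .
\]
Then $\pi\propto e^{-V}$, where $V(\Omega)=\psi_\delta(\Omega)+\tr(U\Omega)/2$. This density is integrable because $D_k\le\Omega_{kk}$ and $\tr(U\Omega)\ge\lambda_{\min}(U)\|\Omega\|_F$.

We write $\partial_A$ for differentiation in the direction $A$. The Schur complement formula gives $D_k(I+tA)=1+tA_{kk}-t^2\sum_{j<k}A_{kj}^2+O(t^3)$. Also $\psi_s(T\Omega T^T)=\psi_s(TT^T)+\psi_s(\Omega)$ for $T\in\mathcal T$. With $i\vee j=\max(i,j)$, it follows that
\begin{equation}\label{hess}
\partial_A\psi_s(I)=-\frac12\sum_ks_kA_{kk},\qquad
\partial_A^2\psi_s(\Omega)=\frac12\sum_{i,j}s_{i\vee j}\big(\Phi_\Omega^{-1}A\Phi_\Omega^{-T}\big)_{ij}^2 .
\end{equation}
In particular, $V$ has a positive definite Hessian.

\subsection{A variance inequality for data augmentation}

Let $X$ have density proportional to $e^{-\Psi}$ on an open convex subset of an affine space, where $\Psi$ is smooth with a positive definite Hessian. The inequality of \citet{bl} states that every bounded $C^1$ function $g$ satisfies
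\begin{equation}\label{BL}
\Var g(X)\le\E\sup_{A\ne0}\frac{\{\partial_Ag(X)\}^2}{\partial_A^2\Psi(X)} ;
\end{equation}
see \citet{bobkov} for convex domains. Let $Y$ have conditional density $k(y\mid x)$. We call $k$ \emph{regular} if it is $C^1$ in $x$ and, for every bounded $h$, the integral $\int h(y)k(y\mid x)\,dy$ is $C^1$ and can be differentiated under the integral sign. Its Fisher information is $\mathcal I_x(A)=\E[\{\partial_A\log k(Y\mid x)\}^2\mid X=x]$.

\begin{lem}\label{lem:da}
Suppose that $k$ is regular and that, for some $\gamma\in(0,1)$,
\[
\partial_A^2\Psi(x)\ge\gamma\{\partial_A^2\Psi(x)+\mathcal I_x(A)\}\quad\text{for all $x$ and $A$.}
\]
Then all square integrable $h(Y)$ and $f(X)$ satisfy
\[
\Var\E[h\mid X]\le(1-\gamma)\Var h,\qquad\Var\E[f\mid Y]\le(1-\gamma)\Var f.
\]
\end{lem}

\begin{proof}
Take $h$ bounded and put $g(x)=\E[h\mid X=x]$. The derivative $\partial_Ak$ integrates to zero and vanishes where $k=0$. Hence $\partial_Ag$ is the conditional covariance of $h$ and $\partial_A\log k$, and
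\[
(\partial_Ag)^2\le\Var(h\mid X=x)\,\mathcal I_x(A)\le(\gamma^{-1}-1)\Var(h\mid X=x)\,\partial_A^2\Psi .
\]
By \eqref{BL}, $\Var g\le(\gamma^{-1}-1)(\Var h-\Var g)$. This is the first inequality, and it extends to $L^2$ by approximation. The second follows because the two conditional expectation operators are adjoint.
\end{proof}

We claim no novelty for this argument. The connection between convergence rates and missing information appears in \citet{lwk}. \citet{gst} prove a bound of this kind when $k$ is an exponential family, and \citet{ap} combine Fisher information with a Poincar\'e inequality in the same way.

\section{A normal and gamma Gibbs sampler for every graph}\label{sec:one}

\subsection{A mixture representation}

Given $\tau_k>0$ and $\beta_k\in\mathbb R^{F_k}$, let $\Lambda=\Lambda(\tau,\beta)$ be the covariance matrix of the vector $\xi$ defined by
\[
\xi_k=\beta_k^T\xi_{F_k}+\sqrt{\tau_k}\,\epsilon_k,\qquad k=p,\ldots,1,
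\]
where the $\epsilon_k$ are independent standard normal variables. The principal submatrix $\Lambda_{F_k}$ is positive definite and depends only on $(\tau_j,\beta_j)_{j>k}$.

Let $s_k>c_k$ for all $k$, and let $\Omega$ be positive definite and satisfy \eqref{support}. Put $\ell_k=(L_{jk})_{j\in F_k}$. For $k=p,\ldots,1$, draw
\begin{equation}\label{latent}
\tau_k\sim\operatorname{Gamma}\Big(\frac{s_k-c_k}2,\frac{D_k}2\Big),\qquad
\beta_k\sim\mathcal N\big(-\ell_k,(D_k\Lambda_{F_k})^{-1}\big),
\end{equation}
independently given the earlier draws. The second gamma parameter is the rate, and empty vectors are omitted.

\begin{lem}\label{lem:latent}
The variables in \eqref{latent} have joint density
\begin{equation}\label{expfam}
k_s(\tau,\beta\mid\Omega)=\Delta_s(\Omega)\exp\{-\tr(\Lambda\Omega)/2\}\,h_s(\tau,\beta),
\end{equation}
where $h_s$ does not depend on $\Omega$. When $\Omega$ ranges over an open subset of an affine space and satisfies \eqref{support} there, $k_s$ is regular and has Fisher information $\partial_A^2\psi_s(\Omega)$.
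\end{lem}

\begin{proof}
We have $(L^T\xi)_k=\sqrt{\tau_k}\epsilon_k+(\beta_k+\ell_k)^T\xi_{F_k}$, and the two terms are independent. Therefore
\[
\tr(\Lambda\Omega)=\sum_kD_k\,\E(L^T\xi)_k^2=\sum_kD_k\{\tau_k+(\beta_k+\ell_k)^T\Lambda_{F_k}(\beta_k+\ell_k)\}.
\]
So the exponential factors of the densities in \eqref{latent} multiply to $\exp\{-\tr(\Lambda\Omega)/2\}$. Their normalizing constants involve $\Omega$ only through $D_k^{(s_k-c_k)/2}D_k^{c_k/2}=D_k^{s_k/2}$. This proves \eqref{expfam}. It is a natural exponential family with log-partition function $\psi_s$, which gives the last assertion.
\end{proof}

The law in \eqref{latent} is a generalized Riesz distribution on a decomposable graph \citep[see][]{lm,ak}. We use it as an auxiliary variable. Fix $M>\max_k(\delta_k+c_k)$ and take $s_k=M-\delta_k$. Since $\Delta_\delta\Delta_s=|\Omega|^{M/2}$,
\begin{equation}\label{joint}
\pi(\Omega)\,k_s(\tau,\beta\mid\Omega)\propto|\Omega|^{M/2}\exp[-\tr\{(U+\Lambda)\Omega\}/2]\,h_s(\tau,\beta).
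\end{equation}
Thus $\pi$ is a mixture of $G$-Wishart distributions with common shape $M$ and random scale $U+\Lambda$. Augmentation by an exponential family also underlies the proximal sampler of \citet{gopi}.

\subsection{The Gibbs sampler}

Let $\Omega_{-v}$ be $\Omega$ without row and column $v$, and let $\mathrm{ne}(v)$ be the set of neighbours of $v$ in $G$.

\begin{alg}[The update $K_v$]\label{alg:one}
Draw $(\tau,\beta)$ from \eqref{latent} with $s_k=M-\delta_k$. Put $\widetilde U=U+\Lambda$, and let $C$ be the principal submatrix of $(\Omega_{-v})^{-1}$ indexed by $\mathrm{ne}(v)$. Draw independently
\begin{equation}\label{column}
\zeta\sim\operatorname{Gamma}\Big(\frac M2+1,\frac{\widetilde U_{vv}}2\Big),\qquad
\omega\sim\mathcal N\big(-(\widetilde U_{vv}C)^{-1}\widetilde U_{\mathrm{ne}(v),v},\,(\widetilde U_{vv}C)^{-1}\big).
\end{equation}
Replace the free off-diagonal entries of row and column $v$ by $\omega$, and $\Omega_{vv}$ by $\zeta+\omega^TC\omega$.
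\end{alg}

\begin{thm}\label{thm:one}
For every ordered graph $G$, positive definite $U$ and $\delta\in(0,\infty)^p$, the following hold.
\begin{itemize}
\item[(a)] The two stages of $K_v$ are exact conditional draws from \eqref{joint}, and $K_v$ is reversible with respect to $\pi$.
\item[(b)] The sweep $K_1\cdots K_p$ has a strictly positive transition density on $\PG$. It is positive Harris recurrent and converges to $\pi$ in total variation from every starting point.
\item[(c)] For every $f\in L^2(\pi)$,
\[
\langle f,(I-K_v)f\rangle_\pi\ge(\delta_*/M)\,\E\Var(f\mid\Omega_{-v}).
\]
\end{itemize}
\end{thm}

\begin{proof}
(a) The first stage is Lemma \ref{lem:latent}. For the second, fix $\Omega_{-v}$, $\tau$ and $\beta$. The map $(\omega,\Omega_{vv})\mapsto(\omega,\zeta)$ has unit Jacobian, positive definiteness is equivalent to $\zeta>0$, and $|\Omega|=\zeta|\Omega_{-v}|$. By \eqref{joint}, the conditional density is proportional to
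\[
\zeta^{M/2}\exp\{-\widetilde U_{vv}(\zeta+\omega^TC\omega)/2-\omega^T\widetilde U_{\mathrm{ne}(v),v}\},
\]
which is \eqref{column}. Hence $K_vf=\E[\E[f\mid\Omega_{-v},\tau,\beta]\mid\Omega]$, and this operator is self-adjoint.

(b) Fix $\Omega,\Omega'\in\PG$. The $p$ columns drawn in a sweep from $\Omega$ have a joint density, which is positive whenever all intermediate matrices are positive definite. Among the entries $(v,j)$ drawn at step $v$, those with $j\le v$ are final, while those with $j>v$ are overwritten later. Give the final entries their values in $\Omega'$. If the other entries are zero, the matrix after step $v$ is block diagonal, with blocks $\Omega'_{\{1,\ldots,v\}}$ and $\Omega_{\{v+1,\ldots,p\}}$. It is positive definite, and it stays so when those entries are small. Integrating them out shows that the transition density from $\Omega$ to $\Omega'$ is positive. A chain with an invariant probability and an everywhere positive transition density is aperiodic and positive Harris recurrent, and so converges from every point \citep{tierney}.

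(c) Apply Lemma \ref{lem:da} conditionally on $\Omega_{-v}$, with $Y=(\tau,\beta)$. By \eqref{hess},
$\partial_A^2\psi_\delta\ge(\delta_*/M)(\partial_A^2\psi_\delta+\partial_A^2\psi_s)$, so we may take $\gamma=\delta_*/M$. The left side in (c) equals $\E\Var(f\mid\Omega_{-v},\tau,\beta)$, and the claim follows.
\end{proof}

By part (c), the random scan $p^{-1}\sum_vK_v$ has at least $\delta_*/M$ times the spectral gap of the ideal sampler that draws each column from its conditional under $\pi$. For a posterior this factor can be taken to be $(n+\delta_*)/(n+M)$, with $\delta_*$ and $M$ computed from the prior.

\section{A Gibbs sampler with a uniform rate}\label{sec:two}

Even ideal column updates can be arbitrarily slow when $U$ is ill-conditioned (Proposition \ref{prop:local}). We therefore look for an auxiliary variable given which all of $\Omega$ can be drawn at once. Ours confines $\Omega$ to a random ellipsoid of positive definite matrices. Sections of ellipsoids are ellipsoids, so the zeros imposed by $G$ cause no difficulty.

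\subsection{A reparametrization by a triangular matrix}

Define
\[
a=p(p+1)=2d,\qquad w_k=64+\frac{\delta_k}a,\qquad b_k=\delta_k+2(p-k+1),\qquad\eta=\frac{\delta_*}{\delta_*+64a},
\]
and $B=\operatorname{diag}(b)$. These constants satisfy
\begin{equation}\label{weights}
a\eta w_k\le\delta_k\le b_k\le aw_k .
\end{equation}
For any $p\times p$ matrix $A$, put $\|A\|^2=\sum_{i,j}w_{i\vee j}A_{ij}^2$. Then $\|A\|_{\mathrm{op}}\le\|A\|/8$. The ball $\Ball=\{W\in\Mp:\|W-I\|<1\}$ therefore has compact closure inside the positive definite cone. It is a weighted Dikin ellipsoid. Set
\[
q(W)=(1-\|W-I\|^2)_+,\qquad\kappa(W)=q(W)^ae^{\tr(BW)/2},
\]
and let $\nu$ be the probability density on $\Ball$ proportional to $\kappa\Delta_{-b}$. Equivalently, $\nu\propto q^ae^\varphi$, where $\varphi(W)=\psi_b(W)+\tr\{B(W-I)\}/2$.

We need four lemmas, which are proved in Supplemental Section \ref{sec:proofs}. The first holds however unequal the weights are. This is why the larger shape parameters will not enter the rate.

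\begin{lem}\label{lem:stable}
If $W\in\overline\Ball$ and $R=\Phi_W$, then $\frac12\|A\|^2\le\|RAR^T\|^2\le2\|A\|^2$ for all $A\in\Mp$.
\end{lem}

\begin{lem}\label{lem:nu}
On $\Ball$ we have $0\le\varphi\le a/2$, $\ \partial_A^2\psi_b\le a\|A\|^2$, and
\begin{equation}\label{kappa}
2a\|A\|^2\le\partial_A^2(-\log\kappa)\le a\,\frac{4-2q}{q^2}\,\|A\|^2 .
\end{equation}
Moreover, $\E_\nu[(4-2q)/q^2]\le15/2$.
\end{lem}

Let $(\Omega,W)$ have the product law $\mu=\pi\otimes\nu$, and put $T=\Phi_W\Phi_\Omega^{-1}\in\mathcal T$. Then $W=T\Omega T^T$, so $(\Omega,T)$ is a reparametrization of $(\Omega,W)$.

\begin{lem}\label{lem:jacobian}
Under $\mu$, the conditional density of $T$ is
\begin{equation}\label{kT}
k(T\mid\Omega)=c\,\kappa(T\Omega T^T)\,\Delta_{-\delta}(\Omega)\prod_jT_{jj}^{-\delta_j-(p-j+1)},
\end{equation}
where $c$ is a constant. Consequently the conditional density of $\Omega$ given $T$ is proportional to
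\begin{equation}\label{OmegaT}
\kappa(T\Omega T^T)\exp\{-\tr(U\Omega)/2\},\qquad\Omega\in\SG .
\end{equation}
\end{lem}

The powers of the $D_k$ have cancelled in \eqref{OmegaT}, and what remains is a standard distribution. Recall that the von Mises--Fisher law with parameter $\theta$ has density proportional to $e^{\theta^Tx}$ on a unit sphere. An exact generator is given by \citet{wood}.

\begin{lem}\label{lem:vmf}
Let $\mathcal A\subset\Mp$ be an affine subspace of dimension $m$ that meets $\Ball$, and let $\lambda$ be a linear functional. Let $W_0$ be the point of $\mathcal A$ nearest to $I$, and let $A_1,\ldots,A_m$ be an orthonormal basis of $\mathcal A-W_0$, both for $\|\cdot\|$. Put $\rho=q(W_0)^{1/2}$. If $x$ is von Mises--Fisher on the unit sphere of $\mathbb R^{m+2a+2}$, with parameter $\rho(\lambda(A_1),\ldots,\lambda(A_m),0,\ldots,0)$, then $W_0+\rho\sum_{i\le m}x_iA_i$ has density proportional to $q^ae^\lambda$ on $\mathcal A$.
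\end{lem}

\subsection{The Gibbs sampler}

\begin{alg}\label{alg:two}
From $(\Omega,W)\in\PG\times\Ball$, proceed as follows.
\begin{enumerate}
\item Draw $(\tau,\beta)$, and hence $\Lambda$, from \eqref{latent} applied to the matrix $W$, with $s=b$ and the sets $F_k=\{k+1,\ldots,p\}$ of the complete graph.
\item Draw $W'\in\Ball$ with density proportional to $\kappa(W')\exp\{-\tr(\Lambda W')/2\}$.
\item Put $T=\Phi_{W'}\Phi_\Omega^{-1}$, draw $\Omega'$ from \eqref{OmegaT}, and move to $(\Omega',T\Omega'T^T)$.
\end{enumerate}
\end{alg}

Step 1 is allowed because $b_k>p-k$. Step 2 is Lemma \ref{lem:vmf} with $\mathcal A=\Mp$. In Step 3, the matrix $T\Omega'T^T$ is drawn by the same lemma with $\mathcal A=T\SG T^T$. This subspace meets $\Ball$ because it contains $W'$. Let $P$ be the transition operator of the algorithm.

\begin{thm}\label{thm:two}
For every ordered graph $G$, positive definite $U$ and $\delta\in(0,\infty)^p$, Algorithm \ref{alg:two} preserves $\mu=\pi\otimes\nu$ and has the following properties.
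\begin{itemize}
\item[(a)] The successive values of $T$ form a reversible chain with spectral gap at least $\eta/60$. For every $f\in L^2(\mu)$ with mean zero and every $t\ge1$,
\begin{equation}\label{rate}
\|P^tf\|_{L^2(\mu)}\le(1-\eta/60)^{t-1}\|f\|_{L^2(\mu)} .
\end{equation}
\item[(b)] The chain converges to $\mu$ in total variation from every starting point.
\item[(c)] Let $\widehat\Omega\in\PG$, put $\|A\|_0=\|\Phi_{\widehat\Omega}^{-1}A\Phi_{\widehat\Omega}^{-T}\|$, and suppose that $|\partial_AV(\widehat\Omega)|\le a\eta\|A\|_0/16$ for all $A\in\SG$. This holds at and near the mode of $\pi$. Start with $\Omega$ uniform on $\mathcal E=\{\Omega\in\SG:\|\Omega-\widehat\Omega\|_0<1\}$, and with an independent $W$ of density proportional to $q^a$. Then the matrix $\Omega^{(t)}$ obtained after $t\ge1$ iterations satisfies
\[
\|\operatorname{Law}(\Omega^{(t)})-\pi\|_{\mathrm{TV}}\le\tfrac12(100/\eta)^{d/2}(1-\eta/60)^{t-1}.
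\]
\end{itemize}
\end{thm}

\begin{proof}
Let $\Pi_\Omega$ and $\Pi_T$ denote conditional expectation under $\mu$ given $\Omega$ and given $T$, and write $|\cdot|$ for the norm of $L^2(\mu)$. By Lemma \ref{lem:latent}, $\nu(W)k_b(\tau,\beta\mid W)$ is proportional, as a function of $W$, to $\kappa(W)\exp\{-\tr(\Lambda W)/2\}$. Steps 1 and 2 are therefore a data augmentation step for $\nu$, with $\Omega$ held fixed. Their operator $Kf=\E[\E[f\mid\Omega,\tau,\beta]\mid\Omega,W]$ is self-adjoint and nonnegative. By Lemma \ref{lem:jacobian}, Step 3 has operator $\Pi_T$. Thus $P=K\Pi_T$ preserves $\mu$.

(a) We apply Lemma \ref{lem:da} twice. First take $X=W$ and $Y=(\tau,\beta)$. Here $\Psi=-\log\kappa-\psi_b$, and the Fisher information is $\partial_A^2\psi_b$. By Lemma \ref{lem:nu},
\[
\partial_A^2\Psi\ge\tfrac12\partial_A^2(-\log\kappa)=\tfrac12\{\partial_A^2\Psi+\mathcal I_W(A)\},
\]
and the middle expression is positive for $A\ne0$. So $\gamma=1/2$ is admissible. Using this for each fixed $\Omega$ gives, for all $g\in L^2(\mu)$,
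\begin{equation}\label{inner}
\langle g,Kg\rangle\le|\Pi_\Omega g|^2+\tfrac12\big(|g|^2-|\Pi_\Omega g|^2\big)=\tfrac12|g|^2+\tfrac12|\Pi_\Omega g|^2 .
\end{equation}

Next take $X=\Omega$, $Y=T$ and $\Psi=V$. Since $a\ge6$, the function $\kappa$ is $C^2$ on $\Mp$, and it vanishes off $\Ball$ together with its first two derivatives. For $\Omega$ in a compact subset of $\PG$, the density \eqref{kT} vanishes outside a fixed compact subset of $\mathcal T$. It is therefore regular, and $\int k(T\mid\Omega)\,dT=1$ may be differentiated twice. This gives $\mathcal I_\Omega(A)=-\E[\partial_A^2\log k\mid\Omega]$.

Put $A'=\Phi_\Omega^{-1}A\Phi_\Omega^{-T}$ and $\widetilde A=TAT^T=\Phi_WA'\Phi_W^T$. Up to terms free of $\Omega$, we have $\log k=\log\kappa(T\Omega T^T)+\psi_\delta(\Omega)$. Given $\Omega$, the matrix $W$ has law $\nu$. Lemmas \ref{lem:stable} and \ref{lem:nu} now yield
\[
\partial_A^2V(\Omega)+\mathcal I_\Omega(A)=\E_\nu\big[\partial^2_{\widetilde A}(-\log\kappa)(W)\big]\le2a\|A'\|^2\,\E_\nu\Big[\frac{4-2q}{q^2}\Big]\le15a\|A'\|^2 .
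\]
On the other hand, \eqref{hess} and \eqref{weights} give $\partial_A^2V(\Omega)\ge a\eta\|A'\|^2/2$. So $\gamma=\eta/30$ is admissible, and every centred function $g$ of $T$ satisfies $|\Pi_\Omega g|^2\le(1-\eta/30)|g|^2$.

Insert this in \eqref{inner}. On centred functions, the self-adjoint nonnegative operator $Q=\Pi_TK\Pi_T$ then has norm at most $1-\eta/60$. Its restriction to functions of $T$ is the transition operator of the $T$-chain. The identity $P^t=KQ^{t-1}\Pi_T$ gives \eqref{rate}.

(b) From any $(\Omega,W)$, the matrix $W'$ has a density on $\Ball$. So the law of $T$ is absolutely continuous with respect to $k(\cdot\mid\Omega)$. By continuity of \eqref{kT} in $\Omega$, the marginal density of $T$ under $\mu$ is positive wherever $k(T\mid\Omega)>0$. The state after one iteration therefore has a density with respect to $\mu$. Approximate this density in $L^1(\mu)$ by bounded densities and apply \eqref{rate}.

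(c) By \eqref{hess}, \eqref{weights} and Lemma \ref{lem:stable},
\[
a\eta\|A\|_0^2/4\le\partial_A^2V\le a\|A\|_0^2\quad\text{on }\overline{\mathcal E}.
\]
Put $u=V-V(\widehat\Omega)$. Taylor's formula gives $-a/16\le u\le9a/16$ on $\mathcal E$, and $u\ge a\eta/16$ on its boundary. By convexity, $u\ge a\eta\|\Omega-\widehat\Omega\|_0/16$ outside $\mathcal E$. Since $N\le d=a/2$,
\[
\frac1{\operatorname{vol}\mathcal E}\int_{\PG}e^{-u}\le e^{a/16}+N!\Big(\frac{16}{a\eta}\Big)^N\le2(8/\eta)^d .
\]
The initial density of $\Omega$ relative to $\pi$ is thus at most $2(8/\eta)^de^{9d/8}$. That of $W$ relative to $\nu$ is at most $e^d$, because $0\le\varphi\le d$. As $d\ge3$, their product $h$ is at most $(100/\eta)^d$, and so $|h-1|^2\le(100/\eta)^d$. The error in the probability of an event $F$ after $t$ iterations is $\langle h-1,P^t(1_F-\mu(F))\rangle$. Now use the Cauchy--Schwarz inequality, \eqref{rate} and $|1_F-\mu(F)|\le1/2$.
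\end{proof}

Combining two gaps through \eqref{inner} is an instance of the comparison between exact and hybrid Gibbs chains studied by \citet{qjw}.

Part (c) shows that $O(\eta^{-1}\{p^2\log(2/\eta)+\log(1/\varepsilon)\})$ iterations give total variation error $\varepsilon$, once an approximate minimizer of the convex function $V$ has been found. For a posterior, $\eta^{-1}\le1+64p(p+1)/n$. In particular the relaxation time is bounded by an absolute constant when $n\ge p^2$.

An iteration uses $O(p^2)$ scalar normal and gamma variates, two von Mises--Fisher variates, and $O(N^3)$ arithmetic operations. In Step 1 the variables already drawn give a triangular factorization of $\Lambda_{F_k}^{-1}$, so this step costs $O(p^3)$. For Step 3, let $T_k$ consist of the first $k$ rows of $T$, and put $C_k=T_k^TT_k$ and $w_{p+1}=0$. Then $\|TAT^T\|^2=\sum_k(w_k-w_{k+1})\tr(C_kAC_kA)$. The Gram matrix of the coordinate basis of $\SG$ can thus be formed in $O(N^2p)$ operations and factorized in $O(N^3)$.

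The proof of Theorem \ref{thm:two} uses nothing about the pattern of zeros. It applies with $\SG$ replaced by any affine subspace that meets the positive definite cone, with directions $A$ parallel to that subspace. This covers equality constraints among the entries of $\Omega$, and normalizations such as $\Omega_{11}=1$.

\subsection{Sharpness of the rate}

\begin{prop}
If vertex $1$ is isolated and $\delta_1=\delta_*\ge1$, the spectral gap of the $T$-chain is at most $\eta$.
\end{prop}

\begin{proof}
Let $f=\log\Omega_{11}$. The variable $\Omega_{11}$ is gamma with shape $\delta_1/2+1$, so $\Var f\ge2/(\delta_1+2)$. By \eqref{kappa}, the negative logarithm of \eqref{OmegaT} has second derivative at least $2aw_1(T_{11}^2A_{11})^2$ in direction $A$. Also $\partial_Af=T_{11}^2A_{11}/W_{11}$ and $W_{11}\ge7/8$. Hence \eqref{BL} gives $\Var(f\mid T)\le32/(49aw_1)$, and
\[
\frac{\E\Var(f\mid T)}{\Var f}\le\frac{\delta_*+2}{3(\delta_*+64a)}\le\eta .
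\]
Thus $\Pi_T\Pi_\Omega\Pi_T$ has norm at least $1-\eta$ on centred functions. So does $Q$, because $K\ge\Pi_\Omega$.
\end{proof}

\section{Comparison with other Monte Carlo methods}\label{sec:compare}

\subsection{Comparison with local Gibbs samplers}

The single-entry sampler of \citet{krs} has no rate that is uniform in $U$. On the triangle, let $U$ have unit diagonal, $U_{12}=U_{13}=0$ and $U_{23}=\rho$. The full conditional means of $L_{21}$ and $L_{31}$ are $-\rho L_{31}$ and $-\rho L_{21}$. Whichever of these two entries is updated later is an eigenfunction of the sweep with eigenvalue $\rho^2$, which can be arbitrarily close to one.

Blocking removes this example, but columns and cliques are not large enough blocks in general. Call a kernel \emph{local} if it is a mixture, with state-independent weights, of $\pi$-invariant kernels each of which leaves a specified diagonal entry of $\Omega$ unchanged. On the four-cycle, all column and clique updates are local, including those of Algorithm \ref{alg:one}.

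\begin{prop}\label{prop:local}
Let $G$ be the four-cycle, and fix $\delta$ and $m\ge1$. There are scale matrices $U_\varepsilon$ for which the norm, on centred functions in $L^2(\pi)$, of any product of $m$ local kernels tends to one as $\varepsilon\downarrow0$.
\end{prop}

\begin{proof}
Let $X$ be the $4\times2$ matrix whose rows, in cyclic order, are $(1,0)$, $(1,1)$, $(0,1)$ and $(1,-1)$. Let $U_0$ be the orthogonal projection onto the complement of its column space, and put $U_\varepsilon=U_0+\varepsilon I$. A positive semidefinite $\Omega$ with $\tr(U_0\Omega)=0$ has the form $XCX^T$. It lies in $\SG$ exactly when $C_{12}=0$ and $C_{11}=C_{22}$, that is, when it is a multiple of $\Omega^\circ=XX^T$.

Put $\Theta=\Omega/\tr\Omega$ and $\alpha=N+\sum_k\delta_k/2$. By homogeneity, $r=\tr(U_\varepsilon\Omega)$ is $\operatorname{Gamma}(\alpha,1/2)$ and independent of $\Theta$, whose density is proportional to
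\[
\Delta_\delta(\Theta)\{\varepsilon+\tr(U_0\Theta)\}^{-\alpha}.
\]
Each $D_k$ is monotone in the positive semidefinite order, so $\Delta_\delta(\Omega)e^{-\tr(U_0\Omega)/2}$ is nondecreasing in the direction $\Omega^\circ$. Its integral over $\PG$ is therefore infinite. By monotone convergence, the integral of the displayed function tends to infinity. By compactness, that function is bounded uniformly in $\varepsilon$ outside any neighbourhood of $\Omega^\circ/\tr\Omega^\circ$. Hence $\Theta\to\Omega^\circ/\tr\Omega^\circ$ in probability.

The diagonal of $\Omega^\circ$ is positive, so every $\log(\Omega_{11}/\Omega_{jj})$ converges in probability to a constant. In stationarity, a local update therefore changes $\log\Omega_{11}$ by $o_P(1)$, and so do $m$ of them. But $\log\Omega_{11}$ is the sum of $\log r$ and an independent variable, so its density is bounded uniformly in $\varepsilon$. Let $f$ be the sign of $\log\Omega_{11}$ minus its median. Then $f$ is centred, has unit norm, and changes with probability tending to zero. This proves the claim.
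\end{proof}

Since $m$ is arbitrary, no sampler built from a fixed number of local updates satisfies a bound like \eqref{rate} uniformly in $U$. This includes the case of equal shape parameters.

\subsection{Comparison with the Dikin walk}\label{sec:dikin}

The Dikin walk also uses local ellipsoids, and its bounds do not involve $U$ either. For the complete graph and $\delta_*\ge1$, Theorem 1 of \citet{kv}, applied with their metric $p\nabla^2(-\log\det)$, gives order $p^2(p+\max_k\delta_k)/\delta_*$ iterations from a warm start, up to a logarithmic factor. The corresponding order in Theorem \ref{thm:two} is $1+p^2/\delta_*$, for every graph. The Dikin walk needs a Metropolis step to correct for the change of ellipsoid and of density between two points. In Algorithm \ref{alg:two} these changes are accounted for exactly by the law $\nu$, which depends on neither $G$ nor $U$.

\appendix
\section*{Supplement}
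\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:stable}}

Let $H$ be lower triangular and let $X$ be any $p\times p$ matrix. Then $\|H\|^2=\sum_iw_i\sum_jH_{ij}^2$. Working row by row, the entries $(i,j)$ of $HX$ with $i\ge j$ contribute at most $\|H\|^2\|X\|_{\mathrm{op}}^2$ to $\|HX\|^2$. An entry with $i<j$ involves only those $X_{kj}$ with $k<j$. Working column by column, these entries contribute at most
\[
\|H\|_{\mathrm{op}}^2\sum_jw_j\sum_{k<j}X_{kj}^2\le\|H\|_{\mathrm{op}}^2\|X\|^2 .
\]
Put $\theta=\|H\|/8$. The norm is invariant under transposition, so
\begin{equation}\label{product}
\|HX\|\le\sqrt2\,\theta\|X\|,\qquad\|XH^T\|\le\sqrt2\,\theta\|X\| .
\end{equation}

Now take $H=R-I$. Then $W-I=H+H^T+HH^T$ and $\|H+H^T\|\ge\sqrt2\|H\|$. By \eqref{product},
\[
1\ge\|W-I\|\ge8\sqrt2\,(\theta-\theta^2).
\]
This fails at $\theta=1/10$. Since $\theta$ is continuous on the connected set $\overline\Ball$ and vanishes at $I$, we have $\theta<1/10$ throughout. Applying \eqref{product} on each side of $A$ gives
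\[
(1-\sqrt2/10)^4\|A\|^2\le\|RAR^T\|^2\le(1+\sqrt2/10)^4\|A\|^2 .
\]
Both constants lie in $[1/2,2]$.\qed

\subsection{Proof of Lemma \ref{lem:nu}}

Put $Z=W-I$ and $R=\Phi_W$, so that $\|Z\|^2=1-q$. By \eqref{hess}, \eqref{weights} and Lemma \ref{lem:stable},
\[
0\le\partial_A^2\varphi=\partial_A^2\psi_b\le\tfrac a2\|R^{-1}AR^{-T}\|^2\le a\|A\|^2 .
\]
By \eqref{hess}, $\varphi$ and its gradient vanish at $I$. Hence $0\le\varphi\le a/2$ and $\partial_Z\varphi(W)\le a(1-q)$. With $\langle\cdot,\cdot\rangle$ the inner product of $\|\cdot\|$, direct differentiation gives
\[
\partial_A^2(-\log\kappa)=\frac{2a\|A\|^2}q+\frac{4a\langle Z,A\rangle^2}{q^2}.
\]
Since $q\le1$ and $\langle Z,A\rangle^2\le(1-q)\|A\|^2$, this proves \eqref{kappa}.

Let $m_j=\E_\nu q^{-j}$, which is finite for $j\le2$. For $j=0,1$, the vector field $Zq^{a-j}e^\varphi$ vanishes on the boundary of $\Ball$, so its divergence integrates to zero. That is,
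\[
2(a-j)\,\E_\nu[(1-q)q^{-j-1}]=d\,m_j+\E_\nu[q^{-j}\partial_Z\varphi]\le d\,m_j+a\,\E_\nu[(1-q)q^{-j-1}].
\]
Thus $(a-2j)(m_{j+1}-m_j)\le d\,m_j$. As $a=2d$ and $d\ge3$, we obtain $m_1\le3/2$ and $m_2\le7m_1/4$. Therefore $4m_2-2m_1\le5m_1\le15/2$.\qed

\subsection{Proof of Lemma \ref{lem:jacobian}}

Fix $\Omega$, and put $\Phi=\Phi_\Omega$ and $r_j=p-j+1$. The map $T\mapsto R=T\Phi$ multiplies the free part of row $i$ by the leading $i\times i$ block of $\Phi$. Its Jacobian is therefore $\prod_j\Phi_{jj}^{r_j}$. The map $R\mapsto W=RR^T$ has Jacobian $2^p\prod_jR_{jj}^{r_j}$, and $R_{jj}=T_{jj}\Phi_{jj}$. The density of $T$ is thus
\[
\nu(T\Omega T^T)\,2^p\prod_jT_{jj}^{r_j}\Phi_{jj}^{2r_j}.
\]
Up to a constant, $\nu(T\Omega T^T)$ equals $\kappa(T\Omega T^T)\prod_j(T_{jj}\Phi_{jj})^{-\delta_j-2r_j}$. This gives \eqref{kT}, and multiplying by $\pi(\Omega)$ gives \eqref{OmegaT}. No separate positive definiteness constraint is needed there, because $\kappa(T\Omega T^T)>0$ forces $T\Omega T^T\in\Ball$.\qed

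\subsection{Proof of Lemma \ref{lem:vmf}}

Let $y=(x_1,\ldots,x_m)$. Under the uniform law on the unit sphere of $\mathbb R^{m+2a+2}$, the vector $y$ has density proportional to $(1-|y|^2)_+^a$. Under the stated von Mises--Fisher law, this density is multiplied by $\exp\{\rho\sum_iy_i\lambda(A_i)\}$. For $W=W_0+\rho\sum_iy_iA_i$, Pythagoras' theorem gives $q(W)=\rho^2(1-|y|^2)_+$, and $\lambda(W)=\lambda(W_0)+\rho\sum_iy_i\lambda(A_i)$. The map $y\mapsto W$ has constant Jacobian, so the density of $W$ is proportional to $q^ae^\lambda$.\qed

\end{document}
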